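# Noisy Optimization: Sharp Rate Limits for Comparison-Based Algorithms on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Gaussian noise, Cauwet and Teytaud obtained simple regret $O(1/N)$ on quadratic functions using only the ranking of $N$ evaluations. This matches the best rate available from the fitness values. We study how far this result can be pushed under other noise distributions. We consider the sphere function in fixed dimension, with search points in the unit ball and a known additive noise density.

If the density is bounded and satisfies a mild tail condition, every comparison-based algorithm has worst-case regret $\Omega(N^{-3})$. The exponent $3$ is best possible over this class, whereas fitness values allow arbitrarily large exponents. If the density is an $s$-Hölder multiplicative perturbation, $0<s<1$, of a regular one such as the Gaussian, the bound becomes $\Omega(N^{-(3-s)/(1+s)})$. We match this bound for an explicit compactly supported density, for which the optimal regret with fitness values is $\Theta(N^{-1/s})$. Comparisons are also polynomially slower than values for some densities whose ratio to the Gaussian density is arbitrarily close to $1$.

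## 1 The comparison-based noisy optimization problem

We consider the sphere function $F(x)=\|x-x^*\|^2$, where $x^*\in\mathbb R^d$ is unknown and $\|x^*\|\le1/2$. At time $t$, an algorithm chooses a search point $x_t$ in the closed unit ball, and the oracle computes
$$Y_t=F(x_t)+\xi_t .$$
The $\xi_t$ are independent with a known density $f$. After $N$ evaluations the algorithm returns $\hat x_N$, with simple regret
$$SR_N=\mathbb E\|\hat x_N-x^*\|^2 .$$

A *value-based* algorithm sees the $Y_t$. A *comparison-based* algorithm sees, after each evaluation, the ranking of all values obtained so far. Both may be adaptive and randomized. We write $R^{\rm val}_N(f)$ and $R^{\rm cmp}_N(f)$ for the infimum of $\sup_{x^*}SR_N$ over each class.

For Gaussian noise, the optimal rate with values is $1/N$ [13], while Evolution Strategies without large mutations are limited to $1/\sqrt N$ [1]. Cauwet and Teytaud [2] showed that comparisons are not the obstacle: sorting large populations gives $O(1/N)$. They proposed non-Gaussian noise as future work. Two questions follow. How much faster than $1/N$ can a comparison-based algorithm be? Does it always keep pace with value-based algorithms?

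For densities with finite Fisher information, rank tests for a shift are asymptotically efficient [6]. For irregular densities, values permit faster estimation of a shift [7, 10]; see [5] for recent finite-sample results. The closest earlier work we know of on ranks is that of Janssen and Mason [9], on rank tests in non-regular families.

In optimization, the comparison lower bounds of Jamieson et al. [8], and the recent ones of Chayti et al. [3] and Chen et al. [4], concern oracles with fresh randomness in every comparison. They do not apply to the ranking of stored evaluations used in [2]. We are not aware of earlier sharp exponents for that model with irregular noise.

We use two classes of densities.

* $\mathcal B$ consists of the densities with
$$M=\sup f<\infty,\qquad W=\int\sup_{0\le m\le 9/4}f(y-m)\,dy<\infty .$$
It contains every bounded density that is compactly supported, unimodal, or $O(|y|^{-1-c})$ for some $c>0$.
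* For $0<s<1$, $\mathcal H_s\subset\mathcal B$ consists of the densities $f=f_0h$, where $\log h$ is bounded and $s$-Hölder and $f_0$ is a *base density*. This means that $f_0$ is $C^1$, that $f_0(y)=O(y^{-4})$, and that $|f_0'|=O(f_0^{1-\vartheta})$ for every $\vartheta\in(0,1)$.

The standard Gaussian is a base density. So is the *bump* proportional to $\exp(-1/(1-400y^2))$ on $|y|<1/20$. Put
$$\gamma=\frac{3-s}{1+s}\in(1,3),\qquad\text{so that}\qquad \frac1s-\gamma=\frac{(1-s)^2}{s(1+s)}>0 .$$
The table gives the supremum of the exponents $a$ such that regret $O(N^{-a})$ is achievable for some density in the class.

| Noise class | Comparisons | Values |
|---|---|---|
| $\mathcal B$ | $3$ | $\infty$ |
| $\mathcal H_s$ | $(3-s)/(1+s)$ | $1/s$ |

The lower bounds on regret hold for every fixed density in the class. A single density attains both entries of the last row. Our contribution is the comparison column. The value column is classical in nature and is proved for completeness.

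Section 2 describes a new comparison procedure, and Section 3 derives fast rates from it. Section 4 proves the lower bound for $\mathcal B$, and Section 5 the one for $\mathcal H_s$. Implicit constants, including those in $\lesssim$, may depend on $f$, $s$ and $d$.

## 2 Comparison procedure with a ruler

Our examples are the Weierstrass-type densities
$$f(y)\ \propto\ f_0(y)\Big(1+\varepsilon\sum_{j\ge1}2^{-js}\cos(2^jy)\Big),\qquad 0<\varepsilon<2^s-1, \tag{1}$$
where $f_0$ is the Gaussian or the bump. They are symmetric and $s$-Hölder, and they belong to $\mathcal H_s$.

In both cases the Fourier transform $\hat f_0$ decays faster than every power and is at least $1/2$ on $[-1,1]$. Each cosine in (1) contributes two translates of $\hat f_0$. Hence, when $\omega$ is a large power of $2$,
$$|\hat f(t)|\gtrsim\omega^{-s}\qquad\text{for }|t-\omega|\le1 . \tag{2}$$

A small shift can therefore be read from the phase of a fine oscillation of $f$. To see this phase, one needs distances between fitness values. We measure them by counting the values of a third population, which acts as a ruler. The procedure COP of [2] averages the outcomes of all comparisons between two populations. Ours weights each outcome by an oscillating function of the measured distance. Like the runs test [14], it uses local patterns of the ranking.

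> **Procedure RULER$(\hat x,\omega)$**, in dimension 1.
>
> Set $L=\omega^{s-1}$, $\lambda=2\omega^{1+s}$, $n=\lceil\lambda\rceil$, $\beta=1/L-\mathrm i\omega$ and $z=1-\beta/\lambda$.
>
> 1. Evaluate $n$ times at $\hat x+1/3$, giving $U_1,\dots,U_n$, and $n$ times at $\hat x-1/3$, giving $V_1,\dots,V_n$.
> 2. Draw a Poisson process of intensity $\lambda|x-\hat x|$ on $[\hat x-1/2,\hat x+1/2]$. Evaluate once at each of its points, and call the resulting values *marks*.
> 3. Sort all values. Let $K(u,v)=\operatorname{sign}(v-u)\operatorname{Im}(z^{k})$, where $k$ is the number of marks between $u$ and $v$.
>
> **Return** $T=n^{-2}\sum_{i,j}K(U_i,V_j)$.

The procedure uses only the ranking. For $\omega\ge1$, its parameters satisfy
$$|\beta|^2\le2\omega^2=\lambda/L,\qquad |z|^2\le1-1/(\lambda L). \tag{3}$$

The exponent $\gamma$ has an informal explanation. Over a length $L$, a ruler of $N$ random marks has error $\sqrt{L/N}$. It can follow an oscillation of wavelength $\ell$ over a length $L=N\ell^2$, which contains $N^2\ell^2$ values. Detecting an amplitude $\ell^s$ takes $\ell^{-2s}$ values. The finest usable wavelength is thus $\ell=N^{-1/(1+s)}$, and it carries information $N\ell^{2s-2}=N^\gamma$.

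## 3 Fast rates on the sphere function

### 3.1 In dimension 1

Let $\hat x\in[-1/2,1/2]$ be the current estimate and $e=x^*-\hat x$. Then
$$\Delta:=F(\hat x-1/3)-F(\hat x+1/3)=4e/3 .$$
A *sign test at scale $\delta$* returns $\pm1$, and returns $\operatorname{sign}(e)$ with probability at least $3/4$ whenever $\delta/2\le|e|\le\delta$. The following reduction is standard.

**Lemma 1.** *Let $a>0$. Suppose that, for all small $\delta$, there is a sign test at scale $\delta$ using $O(\delta^{-a})$ evaluations. Then regret $O(N^{-2/a})$ is achievable with the same type of feedback.*

**Proof.** For $\delta$ bounded away from $0$, a majority over a constant number of comparisons is a sign test, because
$$\mathbb P(V_1>U_1)-\tfrac12=\tfrac12\operatorname{sign}(\Delta)\,\mathbb P(|\xi_1-\xi_2|<|\Delta|).$$
So tests exist at all scales.

Start at $\hat x=0$ and let $\delta_k=(3/4)^k/2$. At stage $k=0,\dots,k_*-1$, take the majority of $O(k_*-k)$ tests at scale $\delta_k$, reducing the error probability to $4^{k-k_*}$. Move $\hat x$ by $\delta_k/4$ in the indicated direction. The estimate stays in $[-1/2,1/2]$.

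If $|e|\le\delta_k$ before stage $k$, then $|e|\le\delta_{k+1}$ after it, except with probability $4^{k-k_*}$. If the first exception occurs at stage $k$, the final error is at most $2\delta_k$. The regret is therefore at most
$$\delta_{k_*}^2+\sum_{k<k_*}4\delta_k^2\,4^{k-k_*}=O(\delta_{k_*}^2).$$
The cost is $\sum_kO((k_*-k)\delta_k^{-a})=O(\delta_{k_*}^{-a})$. ∎

**Theorem 1.** *Let $d=1$, and let $f$ be given by (1) with the bump as base. Then $R_N^{\rm cmp}(f)=O(N^{-\gamma})$.*

**Proof.** We show that the sign of $T$ gives a sign test. Assume that $\omega$ is a large power of $2$, that $|e|\le0.01$, and that $\omega|\Delta|\le1$.

**Step 1: The marks are homogeneous.** For $|e|<\rho<1/2-|e|$, the intensities at $x^*\pm\rho$ add up to $2\lambda\rho$. The noiseless values $\rho^2$ therefore have intensity exactly $\lambda$ on $[0.0001,0.24]$.

Since $|\xi_t|\le0.05$, the marks form a Poisson process of intensity $\lambda$ on $[0.0501,0.19]$. This interval contains all the $U_i$ and $V_j$. We may thus replace the marks by a homogeneous Poisson process $\Lambda$ on $\mathbb R$, independent of the $U_i$ and $V_j$. The Poisson generating function and (3) give
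$$\mathbb EK(u,v)=e^{-|v-u|/L}\sin(\omega(v-u)),\qquad \mathbb EK(u,v)^2\le e^{-|v-u|/L}. \tag{4}$$

**Step 2: Expectation of $T$.** Let $C_L(t)=L/(\pi(1+L^2t^2))$, whose Fourier transform is $e^{-|u|/L}$. By (4),
$$\mathbb ET=\int_0^\infty\big[C_L(t-\omega)-C_L(t+\omega)\big]\,|\hat f(t)|^2\sin(t\Delta)\,dt .$$
The bracket is positive. It is $\gtrsim L$ for $|t-\omega|\le1$, and $\lesssim\omega/(Lt^3)$ for $t\ge2\omega$.

The integral is odd in $\Delta$, so take $\Delta>0$. The integrand is nonnegative up to $\pi/\Delta$. By (2), the range $|t-\omega|\le1$ contributes $\gtrsim L\omega^{1-2s}\Delta$. Since $\hat f\in L^2$, the range $t>\pi/\Delta$ contributes $O(\omega\Delta^3/L)$. Hence
$$\operatorname{sign}(\Delta)\,\mathbb ET\ge|\Delta|\,\omega^{-s}\,(c-C\omega^2\Delta^2) \tag{5}$$
for some constants $c,C>0$.

**Step 3: One-sided averages.** Let $p$ be any translate of $f$, and define
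$$X(y)=\int_{-\infty}^yp(u)\,z^{\Lambda(u,y]}\,du,\qquad A(y)=\mathbb EX(y)=\int_0^\infty p(y-u)e^{-\beta u}\,du .$$
With $u_0=\pi/\omega$, we have $A(y)=O(1/\omega)-e^{-u_0/L}A(y-u_0)$. Hölder continuity gives $|A(y)-A(y-u_0)|\lesssim\omega^{-s}L=1/\omega$. Therefore
$$|A|\lesssim1/\omega,\qquad |A'|=|p-\beta A|\lesssim1 . \tag{6}$$

Between marks $X'=p$, and at each mark $X$ is multiplied by $z$. Put $\tilde\Lambda(du)=\Lambda(du)-\lambda\,du$. Then $dX=(p-\beta X)\,dy-(\beta/\lambda)X(y-)\,\tilde\Lambda(dy)$, so
$$X(y)=A(y)-\frac\beta\lambda\int_{(-\infty,y]}e^{-\beta(y-u)}X(u-)\,\tilde\Lambda(du). \tag{7}$$
The Itô isometry and (3) give $\mathbb E|X(y)|^2\le|A(y)|^2+\frac12\sup_u\mathbb E|X(u)|^2$. Since $|X|\le1$, it follows that
$$\sup_y\mathbb E|X(y)|^2\lesssim\omega^{-2}. \tag{8}$$
The same bounds hold for the mirror quantities $X^+$ and $A^+$, which integrate to the right of $y$. Moreover,
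$$K_p(v):=\int K(u,v)p(u)\,du=\operatorname{Im}\big(X(v)-X^+(v)\big).$$

**Step 4: Variance of $T$.** Let $p$ and $\tilde p=p(\cdot-\Delta)$ be the densities of $U_1$ and $V_1$. Given $\Lambda$, terms of $T$ sharing no sample are independent. Expanding the variance and using (4) and (8),
$$\mathbb E\operatorname{Var}(T\mid\Lambda)\le\frac{\mathbb EK_p(V_1)^2+\mathbb EK_{\tilde p}(U_1)^2}{n}+\frac{\mathbb EK(U_1,V_1)^2}{n^2}\lesssim\frac1{\lambda\omega^2}+\frac L{\lambda^2}.$$

Since $K$ is antisymmetric, $\mathbb E(T\mid\Lambda)=\int K_p\,(\tilde p-p)$. By (7), Fubini's theorem and the isometry,
$$\operatorname{Var}\int X(\tilde p-p)=\frac{|\beta|^2}\lambda\int\mathbb E|X(u)|^2\,|A^+(u-\Delta)-A^+(u)|^2\,du\lesssim\frac{\Delta^2}\lambda .$$
Here we used (6), (8), and the fact that the integrand vanishes outside $[0,1]$. The term in $X^+$ is handled symmetrically. Altogether, $\operatorname{Var}T\lesssim\omega^{-3-s}$.

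**Step 5: Conclusion.** Let $\omega$ be the smallest power of $2$ above $C_0\delta^{-2/(3-s)}$. Then $\omega\delta\to0$ as $\delta\to0$, so our assumptions hold for small $\delta$. By (5) and Chebyshev's inequality, the sign of $T$ is wrong with probability $O(\delta^{-2}\omega^{s-3})$. This is at most $1/6$ for a large constant $C_0$.

The number of marks has mean $\lambda/4$. If it exceeds $3\lambda$, which has probability at most $1/12$, we answer arbitrarily without evaluating. This gives a sign test of cost $O(\lambda)=O(\delta^{-2/\gamma})$, and Lemma 1 applies. ∎

### 3.2 In dimension $d$, and with fitness values

**Theorem 2.** *Fix $d\ge1$ and $0<s<1$.*

1. *For (1) with the bump as base, $R^{\rm cmp}_N(f)=O(N^{-\gamma})$.*
2. *For (1) with either base, $R^{\rm val}_N(f)=O(N^{-1/s})$.*
3. *For every $f\in\mathcal H_s$, $R^{\rm val}_N(f)=\Omega(N^{-1/s})$.*

**Proof.** On each coordinate axis, $F$ is a one-dimensional sphere function plus a constant. The tests we use are unaffected by that constant. Splitting the budget among the axes proves (1) and reduces (2) to $d=1$.

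For (2), take a power of two $\omega\in(1/(2\delta),1/\delta]$. Average $e^{\mathrm i\omega U_i}$ and $e^{\mathrm i\omega V_i}$ over $n$ evaluations each. By Eq. (2), both expectations have modulus $\gtrsim\omega^{-s}$. Their arguments differ by $\omega\Delta$, and $1/3\le\omega|\Delta|\le4/3$. Each average has variance at most $1/n$, so $n=O(\delta^{-2s})$ gives a sign test. Apply Lemma 1.

For (3), the function $\sqrt h$ is bounded and $s$-Hölder, and $(\sqrt{f_0})'\in L^2$. Hence $\|\sqrt{f(\cdot-u)}-\sqrt f\|_2^2\lesssim|u|^{2s}$. Consider two optima at a small distance $\delta$. Integrating out $y_N,\dots,y_1$ in turn shows that the two laws of the observations have Hellinger affinity at least $(1-C\delta^{2s})^N$. Le Cam's two-point bound [10], with $\delta=cN^{-1/(2s)}$, gives the claim. ∎

## 4 General bounded densities

For the lower bounds we take $x^*=(\theta,0,\dots,0)$ with $0\le\theta\le1/2$. We replace $f$ by a nearby density $g$ that is positive and smooth, with $g'$ integrable.

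Fix a deterministic comparison-based algorithm. Let $\pi_t$ be the ranking at time $t$, let $\pi=\pi_N$, and put
$$m_t=F(x_t)\in[0,9/4],\qquad a_t=\partial_\theta F(x_t),\qquad g_t=g(\cdot-m_t).$$
For given $\theta$, these are determined by $\pi_{t-1}$, and hence by $\pi$. Also $|a_t|\le3$ and $|a_t-a_r|\le4$. Let $C_\pi$ be the cone of vectors ordered according to $\pi$. The law of the ranking and its Fisher information are
$$P_\theta(\pi)=\int_{C_\pi}\prod_tg_t(y_t)\,dy,\qquad I(\theta)=\sum_\pi\frac{(\partial_\theta P_\theta(\pi))^2}{P_\theta(\pi)} . \tag{9}$$

**Lemma 2.** *Suppose that $N\|f-g\|_1\le1/4$, and that $I(\theta)\le J$ for all $\theta$ and all deterministic algorithms. Then $R_N^{\rm cmp}(f)\ge1/(64(1+J))$.*

**Proof.** Put $\delta=1/(2\sqrt{1+J})$. By Cauchy–Schwarz, $\sum_\pi|\partial_\theta P_\theta(\pi)|\le\sqrt J$. So $P_0$ and $P_\delta$ are within $1/4$ in total variation. Returning from $g$ to $f$ changes each law by at most $1/8$. The average regret at these two optima is thus at least $\frac12(\delta/2)^2(1-\frac12)=\delta^2/16$. Averaging over the random seed covers randomized algorithms. ∎

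Moving the optimum by $\delta$ changes the ranking with probability $O(MN^2\delta)$. This only gives a lower bound of order $N^{-4}$. The sharp exponent comes from cancellations between adjacent pairs, in the spirit of the influence bound for monotone decision trees in [11].

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $f\in\mathcal B$, $d\ge1$ and $N\ge1$,*
$$R_N^{\rm cmp}(f)\ge\frac c{1+M^2WN^3}.$$

**Proof.** Let $g$ be $f$ convolved with a sufficiently narrow Gaussian. This increases neither $M$ nor $W$. We prove that $I(\theta)\le203\,M^2WN^3$.

**Step 1: Representing the derivative.** Fix $\pi$. In this step, list the values in increasing order as $y_1<\dots<y_N$, with $y_0=-\infty$ and $y_{N+1}=\infty$. Let $g_{(k)}$ and $a_{(k)}$ belong to the evaluation of rank $k$. Write $\langle H\rangle$ for the integral of $H\prod_kg_{(k)}(y_k)$ over this cone. Define three further integrals of $\prod_kg_{(k)}(y_k)$:

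* $B_k$ is taken over the face $y_k=y_{k+1}$, in its $N-1$ free variables.
* $B_{kl}$, for $l\ge k+2$, is taken over $y_k=y_{k+1}$, $y_l=y_{l+1}$, in its $N-2$ free variables.
* $G_k$ is obtained by deleting the variables $y_k,y_{k+1}$ and their two factors.

Differentiate (9) and integrate each $g_{(k)}'$ between its neighbors. This gives
$$\partial_\theta P_\theta(\pi)=\sum_{k<N}c_kB_k,\qquad c_k=a_{(k+1)}-a_{(k)}.$$
Let $w_k=g_{(k)}g_{(k+1)}$ and
$$T_k=\frac{2\,g_{(k+1)}(y_k)\,g_{(k)}(y_{k+1})}{\int_{y_{k-1}}^{y_{k+2}}w_k}.$$
The integral of $w_k(y_k)w_k(y_{k+1})$ over $y_{k-1}<y_k<y_{k+1}<y_{k+2}$ is half the square of the denominator. Consequently,
$$\langle T_k\rangle=B_k,\qquad\langle T_k^2\rangle\le2M^2G_k,\qquad\langle T_kT_l\rangle=B_{kl}\quad(l\ge k+3).$$
By Cauchy–Schwarz, $(\partial_\theta P_\theta)^2/P_\theta\le\langle(\sum_kc_kT_k)^2\rangle$. The products with $|k-l|\le2$ sum to at most $5\sum_kc_k^2T_k^2$. Therefore
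$$I\le160M^2\sum_\pi\sum_kG_k+2\sum_\pi\sum_{l\ge k+3}c_kc_lB_{kl}. \tag{10}$$

**Step 2: Distant pairs cancel.** For times $i<j$ and a sign $\sigma$, *tying $j$ to $i$* means modifying the run at time $j$ as follows. We set $Y_j=Y_i$, and rank $j$ just above $i$ if $\sigma=+1$ and just below it otherwise.

Take four distinct times with $i<j$, $i'<j'$ and $j<j'$, and two signs $\sigma,\sigma'$. In the run with both ties, both pairs almost surely stay adjacent. The terms $c_kc_lB_{kl}$ in which these pairs occur with these orientations therefore sum to
$$\sigma\sigma'\,\mathbb E\big[(a_j-a_i)(a_{j'}-a_{i'})\,g_j(Y_i)\,g_{j'}(Y_{i'})\big].$$
The bracket is determined before time $j'$, so its expectation does not depend on $\sigma'$. Summing over $\sigma'$ gives zero. Hence
$$\sum_\pi\sum_{l\ge k+2}c_kc_lB_{kl}=0 .$$

It remains to bound the terms with $l=k+2$. In these terms, $i'$ is a neighbor of the pair $\{i,j\}$ at time $j'-1$. Given $i,j,j',\sigma$, the run up to that time does not depend on $i'$, and the pair has at most two neighbors. Thus $\sum_\pi\sum_kB_{k,k+2}\le8M^2\binom N3$. The second term of (10) is therefore at most $43M^2N^3$.

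**Step 3: The diagonal terms.** Fix $i<j$ and $\sigma$, and call $i$ and $j$ *ghosts*. A *state* at time $t\ge i$ consists of a ranking of $\{1,\dots,t\}$ and compatible values for the non-ghosts. If $t\ge j$, we require $j$ to be adjacent to $i$ on side $\sigma$.

Give states the density $\prod g_r(y_r)$, over non-ghost $r\le t$, and let $\Gamma_t$ be their total mass. Then $\Gamma_N$ is the contribution of $(i,j,\sigma)$ to $\sum_\pi\sum_kG_k$.

We have $\Gamma_i=i$ and $\Gamma_j=\Gamma_{j-1}$. At any other time $t>i$, let $D$ be the interval between the non-ghost values surrounding $i$; it may be unbounded. A new value extends the state in two ways if it falls in $D$, and in one way otherwise.

For almost every $y$, the states with $y\in D$ have mass exactly $1$. Indeed, they are the histories of the run in which $Y_i$ is forced to equal $y$ and $j$ is tied to $i$. It follows that
$$\Gamma_t-\Gamma_{t-1}\le\int\sup_{0\le m\le9/4}g(y-m)\,dy\le W .$$
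Since $W\ge1$, we get $\Gamma_N\le NW$, and so $\sum_\pi\sum_kG_k\le WN^3$. Eq. (10) and Lemma 2 finish the proof. ∎

**Remark.** Suppose the evaluations come in $N/\lambda$ generations of size $\lambda$ and are ranked only within a generation. The chain rule for Fisher information then gives $I\le203M^2WN\lambda^2$, so the regret is $\Omega(1/(N\lambda^2))$. In particular, with a bounded generation size, no density in $\mathcal B$ allows a rate faster than $1/N$.

## 5 Hölder densities

We now show that no algorithm can make significant use of wavelengths below $N^{-1/(1+s)}$. A ranking is unchanged by an increasing deformation of the fitness axis, and averaging over such deformations cancels fine oscillations. The use of slowly varying deformations is borrowed from proofs of the Mermin–Wagner theorem [12]. The splitting into scales is of Littlewood–Paley type.

**Theorem 4.** *For every $0<s<1$, $f\in\mathcal H_s$ and $d\ge1$, we have $R_N^{\rm cmp}(f)=\Omega(N^{-\gamma})$.*

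**Proof.** Take $N$ large. Put $\ell=N^{-1/(1+s)}$ and $q=\lceil12/s\rceil$. By Lemma 2, it suffices to prove $I\lesssim N^\gamma=N\ell^{2s-2}$ for a suitable $g$.

**Step 1: Regularization.** Let $\psi(y)=1/(1+y^2)$ and $\vartheta=(1-s)/8$. Since $f_0\lesssim\psi^2$,
$$|f_0'|\lesssim f_0^{1-2\vartheta}\psi^{2\vartheta}\le N^{(1-s)/2}(f_0+N^{-2}\psi).$$
Thus $\log(f_0+N^{-2}\psi)$ is $O(N^{(1-s)/2})$-Lipschitz. Normalize $h\,(f_0+N^{-2}\psi)$, and convolve it with a smooth density of sufficiently small support. The resulting $g$ satisfies $\|f-g\|_1\lesssim N^{-2}$ and $g\lesssim\psi$. Moreover,
$$|g(y+u)-g(y)|\lesssim|u|^sg(y)\qquad\text{for }|u|\le N^{-1/2}. \tag{11}$$
We will only use (11) with $|u|=O(\ell)=o(N^{-1/2})$.

For a smooth function $v$, put $v_t=v(\cdot-m_t)$ and define the seminorm
$$\|v\|_*=\Big\|\,\mathbb E\Big[\sum_ta_t\frac{v_t'(Y_t)}{g_t(Y_t)}\,\Big|\,\pi\Big]\Big\|_2 .$$
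By (9), $I=\|g\|_*^2$.

**Step 2: Splitting into scales.** For a kernel $\kappa$, write $\kappa_\tau(y)=\kappa(y/\tau)/\tau$. Choose $\kappa$ smooth, supported in $[-1,1]$, with integral $1$ and vanishing moments of orders $1,\dots,q-1$. The kernel $k=3\kappa*\kappa-2\kappa*\kappa*\kappa$ has the same moment properties, and $k_\tau-k_{2\tau}=\nu_\tau*\mu_\tau$, where
$$\nu_\tau=\kappa_\tau-\kappa_{2\tau},\qquad\mu_\tau=3(\kappa_\tau+\kappa_{2\tau})-2(\kappa_\tau*\kappa_\tau+\kappa_\tau*\kappa_{2\tau}+\kappa_{2\tau}*\kappa_{2\tau}).$$
The kernel $\nu_\tau$ annihilates polynomials of degree below $q$, and $\int\mu_\tau=0$.

Let $\tau$ run over $\ell/2,\ell/4,\dots,\tau_*$, where $\tau_*\in[1/N,2/N)$. Then
$$g=g*k_\ell+\sum_\tau\nu_\tau*(g*\mu_\tau)+r,\qquad r=g-g*k_{\tau_*}. \tag{12}$$
By (11), $|(g*k_\ell)'|\lesssim\ell^{s-1}g$. The sum defining $\|g*k_\ell\|_*$ is thus a martingale with increments $O(\ell^{s-1})$, so
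$$\|g*k_\ell\|_*^2\lesssim N\ell^{2s-2}=N^\gamma. \tag{13}$$

For the other terms we localize in blocks of a length $L\le1$, chosen separately for each term. Fix a smooth $\chi\ge0$, supported in $[-1,1]$, whose integer translates sum to $1$. For $b\in\mathbb Z$, put
$$\chi_b(y)=\chi(y/L-b),\qquad p_b=\sup_{0\le m\le9/4}\int_{|y-bL|\le3L}g(y-m)\,dy .$$
Since $g\lesssim\psi$, we have $p_b\lesssim L$ and $\sum_bp_b\lesssim1$.

**Step 3: Deforming one block.** Fix $\tau$ and let $v=g*\mu_\tau$. By (11), $|v|\lesssim\tau^sg$ and $|v'|\lesssim\tau^{s-1}g$. Put
$$\eta=(\tau/\ell)^{s/2},\qquad L=N\tau^2/\eta^2,\qquad\zeta=\tau^s\sqrt{NL}=(\tau/\ell)^{1+s/2}.$$
Then $L\le N\ell^2\le1$ and $L/\tau\ge(N\ell)^s\ge4$.

Fix $b$ and let $w_t=(\chi_bv_t)'$. Then $\int w_t=0$ and $|w_t|\lesssim\tau^{s-1}g_t$. Let $\phi$ be the trapezoid equal to $1$ for $|y-bL|\le2L$ and to $0$ outside $J_b=[(b-3)L,(b+3)L]$.

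For $|u|\le2\tau$, the map $\Phi_u(y)=y+u\phi(y)$ is an increasing bijection of $\mathbb R$. It satisfies $w_t(\Phi_u(y)-u)\,\Phi_u'(y)=w_t(y)$. Define
$$X_t=a_t\frac{w_t(Y_t)}{g_t(Y_t)},\qquad Z_t(u)=\frac{g_t(\Phi_u(Y_t))\,\Phi_u'(Y_t)}{g_t(Y_t)}-1 .$$
Both are martingale differences, and both vanish unless $Y_t\in J_b$.

Applying $\Phi_u$ to every coordinate preserves each cone $C_\pi$. This change of variables gives
$$\mathbb E\Big[\sum_ta_t\frac{w_t(Y_t-u)}{g_t(Y_t)}\,\Big|\,\pi\Big]=\mathbb E\Big[\sum_tX_t\prod_{i\ne t}(1+Z_i(u))\,\Big|\,\pi\Big].$$
Integrate against $\nu_\tau$ and sum over $b$. We obtain $\|\nu_\tau*v\|_*\le\|\sum_bQ_b\|_2$, where
$$Q_b=\int\nu_\tau(u)\sum_tX_t\prod_{i\ne t}(1+Z_i(u))\,du .$$
Restricting all indices to times at most $t$ turns $Q_b$ into a martingale, which starts at $0$ and moves only when $Y_t\in J_b$. Thus $Q_b$ and $Q_{b'}$ are orthogonal for $|b-b'|\ge6$, and
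$$\|\nu_\tau*v\|_*^2\lesssim\sum_b\|Q_b\|_2^2 . \tag{14}$$

**Step 4: Cancellation within a block.** Let $\beta_t=\phi'(Y_t)-\int\phi'g_t$ and $\rho_t(u)=Z_t(u)-u\beta_t$. The variable $\rho_t(u)$ is the conditionally centered version of
$$\big(g_t(\Phi_u(Y_t))/g_t(Y_t)-1\big)\,\Phi_u'(Y_t),$$
which is $O(\tau^s)$ and vanishes off $J_b$. The conditional variances of $X_t$, $\beta_t$ and $\rho_t(u)$ are therefore $O(\tau^{2s-2}p_b)$, $O(1/L)$ and $O(\tau^{2s}L)$, respectively.

Put $A_b=\tau^{s-1}\sqrt{Np_b}$ and consider the polynomial
$$\Pi_u(\alpha,z,z')=\prod_t\big(1+\alpha X_t+z\beta_t+z'\rho_t(u)\big)$$
on the complex polydisc
$$|\alpha|\le1/A_b,\qquad|z|\le4\sqrt{L/N}=4\tau/\eta,\qquad|z'|\le2/\zeta .$$
Each factor has conditional mean $1$ and conditional variance $O(1/N)$. Hence $\|\Pi_u\|_2\lesssim1$ on the polydisc.

By Cauchy's estimate, $D_u(z,z')=\partial_\alpha\Pi_u(0,z,z')$ has $L^2$ norm $O(A_b)$ there. Note that $Q_b=\int\nu_\tau(u)D_u(u,1)\,du$. For $|u|\le2\tau$, Cauchy's estimates in $z'$ give
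$$\|D_u(u,1)-D_u(u,0)\|_2\lesssim A_b\zeta .$$

The polynomial $D_u(z,0)$ does not depend on $u$, and its coefficient of $z^j$ has norm $O(A_b(\eta/(4\tau))^j)$. At $z=u$, integration against $\nu_\tau$ removes the terms with $j<q$. The remaining terms have norm $O(A_b\eta^q)$, and $\eta^q\le\zeta$. Thus $\|Q_b\|_2\lesssim A_b\zeta$, and (14) yields
$$\|\nu_\tau*v\|_*^2\lesssim N\tau^{2s-2}\zeta^2=N^\gamma(\tau/\ell)^{3s}. \tag{15}$$

**Step 5: Scales below $1/N$.** By (11), $|r|\lesssim N^{-s}g$. The Dirac mass at $0$ minus $k$ annihilates polynomials of degree below $q$, so its $q$-th primitive is bounded and compactly supported. Hence $r=\tilde r^{(q)}$ with $|\tilde r|\lesssim N^{-q}g$.

Put $\sigma=s^2/3$ and $L=N^{\sigma-1}$, and now let $J_b=[(b-2)L,(b+2)L)$. We treat the four residue classes of $b$ modulo $4$ separately. Within one class, the $J_b$ tile $\mathbb R$. Let $\mathcal G_t$ be generated by $\pi_t$ and the tiles containing $Y_1,\dots,Y_t$. Define the $\mathcal G_t$-martingale
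$$Q_{b,t}=\mathbb E\Big[\sum_{i\le t}a_i\frac{(\chi_br_i)'(Y_i)}{g_i(Y_i)}\,\Big|\,\mathcal G_t\Big].$$
Given $\mathcal G_t$, the law of the values factorizes over the tiles. If $J_b$ contains $n$ values, indexed in increasing order, then
$$Q_{b,t}=\frac{\sum_{i=1}^na_{(i)}\int(\chi_br_{(i)})'(y_i)\prod_{j\ne i}g_{(j)}(y_j)\,dy}{\int\prod_jg_{(j)}(y_j)\,dy}. \tag{16}$$
Both integrals are over $y_1<\dots<y_n$ in $J_b$, a simplex of volume $V_n=(4L)^n/n!$. In particular, $Q_{b,t}$ moves only when $Y_t\in J_b$. Orthogonality within each class gives $\|r\|_*^2\lesssim\sum_b\mathbb EQ_{b,N}^2$.

To bound (16), divide $g_{(i)}$, $r_{(i)}$ and $\tilde r_{(i)}$ by $g_{(i)}(bL)$. This leaves the ratio unchanged. On $J_b$ we then have $g_{(i)}=1+O(L^s)$, $|r_{(i)}|\lesssim N^{-s}$ and $|\tilde r_{(i)}|\lesssim N^{-q}$. The denominator is at least $e^{-CnL^s}V_n$.

In the $i$-th integral of the numerator, write $\prod_{j\ne i}g_{(j)}=1+E_i$.

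* The term $E_i$ does not depend on $y_i$ and is $O(nL^se^{CnL^s})$. Integrating in $y_i$ first bounds its contribution by $O(N^{-s}nL^se^{CnL^s}V_{n-1})$.
* The term $1$ contributes $V_{n-1}\int(\chi_br_{(i)})'H$. Here $H=\binom{n-1}{i-1}x^{i-1}(1-x)^{n-i}$, with $x=(y-(b-2)L)/(4L)$.

On the support of $\chi_b$ we have $x\in[1/4,3/4]$. For complex $x$ within $1/(8\sqrt n)$ of this interval, $|H|\le(|x|+|1-x|)^{n-1}\le2$. By Cauchy's estimate, the $j$-th derivative of $H$ in $y$ is $O((\sqrt n/L)^j)$ on that support, for $j\le q+1$. Integration by parts gives
$$\Big|\int(\chi_br_{(i)})'H\Big|=\Big|\int\tilde r_{(i)}\,(\chi_bH')^{(q)}\Big|\lesssim N^{-q}L(\sqrt n/L)^{q+1}.$$
Since $V_{n-1}/V_n=n/(4L)$, we conclude that
$$|Q_{b,N}|\lesssim e^{CnL^s}\Big(n^3N^{-s}L^{s-1}+n^2N^{-q}(\sqrt n/L)^{q+1}\Big).$$

The count $n$ is stochastically dominated by a binomial variable with parameters $N$ and $p_b$. We have $Np_b\lesssim N^\sigma$ and $N^\sigma L^s\le1$. Therefore $\mathbb E[n^je^{2CnL^s}]\lesssim Np_bN^{\sigma(j-1)}$ for each fixed $j\ge1$. Using $q\sigma\ge4s$ and $L\ge1/N$,
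$$\|r\|_*^2\lesssim N\big(N^{5\sigma-2s}L^{2s-2}+N^{(4-q)\sigma}L^{-2}\big)\lesssim N^{3-4s+5\sigma}\le N^\gamma. \tag{17}$$
The last inequality holds because $\gamma=3-4s+4s^2/(1+s)$.

**Step 6: Conclusion.** Combining (12), (13), (15) and (17),
$$\sqrt I\lesssim N^{\gamma/2}\Big(1+\sum_\tau(\tau/\ell)^{3s/2}\Big)\lesssim N^{\gamma/2}.$$
Lemma 2 gives the result. ∎

**Corollary.** *Fix $d\ge1$.*

1. *For $0<s<1$ and the density (1) with the bump as base,*
$$R_N^{\rm cmp}(f)=\Theta\big(N^{-(3-s)/(1+s)}\big),\qquad R_N^{\rm val}(f)=\Theta\big(N^{-1/s}\big).$$
2. *The exponent $3$ in Theorem 3 cannot be replaced by a smaller number.*
3. *For all $a,\eta>0$, there is a symmetric density, pointwise within a factor $1\pm\eta$ of the standard Gaussian, such that $R_N^{\rm val}=O(N^{-a})$ and $R_N^{\rm cmp}=\Omega(N^{-3})$.*

**Proof.** The first claim combines Theorems 2 and 4. Letting $s\to0$ gives the second. For the third, use the Gaussian base in (1) with $s<\min(1,1/a)$ and $\varepsilon$ small, and apply Theorems 2 and 3. ∎

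## 6 Conclusion

Sorting large populations, as in [2], can give rates much faster than $1/N$ on the sphere function. Over the noise class $\mathcal B$, the supremum of the achievable exponents is $3$. Over $\mathcal H_s$, the best exponent is $(3-s)/(1+s)$, strictly below the exponent $1/s$ available from values. The equality of the two optimal rates under Gaussian noise can be destroyed by an arbitrarily small relative perturbation of the density. The lower bounds also hold for every class of objectives on the unit ball that contains our sphere functions.

**Future work.** Our matching algorithm is proved only for the sphere function and the compactly supported example. Matching Theorem 4 for the Gaussian-based example, or for quadratic functions with unknown Hessian, remains open. We have also not determined the optimal dependence on $d$.
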